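# NEARLY QUADRATIC MIXING FOR PERMUTATIONS WITH MONOTONE RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

Diaconis, Graham and Holmes showed that transpositions connect the permutations allowed by interval restrictions. They conjectured that the resulting walk mixes in order $n^2\log n$ steps. This is known to fail for general intervals. For monotone intervals we prove it up to a power of $\log n$: from every starting state, the lazy walk mixes in $n^2(\log n)^{O(1)}$ steps. The exponent 2 is best possible. The proof gives a logarithmic Sobolev inequality.

*AMS subject classifications:* 60J10, 05A05, 62G09.

*Keywords and phrases:* Restricted permutations, switch chain, truncated data, logarithmic Sobolev inequality, heaps of cycles.

## 1 Introduction

A permutation test for truncated data must be calibrated on the permutations that the truncation allows. Let $A$ be a zero-one matrix of dimension $n$, and let $\mu$ be the uniform distribution on

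$$S_A=\{\pi: A_{u\pi(u)}=1 \text{ for all } u\}.$$

Suppose the ones of row $u$ fill an interval $[a_u,b_u]$ containing $u$. Call $A$ *monotone* if $a_u$ and $b_u$ are nondecreasing in $u$.

A *switch* exchanges two values of a permutation and stays within $S_A$. Diaconis, Graham and Holmes (2001, Lemma 3.3) proved that switches connect $S_A$. Their Remark 3.4 proposes choosing a transposition at random and applying it if it is a switch. Let $P$ be this chain, made lazy by holding with probability $1/2$. Write

$$\operatorname{Ent}F=E[F\log F]-EF\log EF,\qquad \mathcal E(f)=\sum_{\pi}\mu(\pi)\sum_{\pi'}(f(\pi)-f(\pi'))^2,$$

where $\pi'$ runs over the permutations one switch away from $\pi$.

**Theorem 1.1** *There are absolute constants $\kappa,K$ such that, for every monotone $A$ of dimension $n\ge3$ and every real function $f$ on $S_A$,*

$$\operatorname{Ent}(f^2)\le(\log n)^\kappa\,\mathcal E(f).\tag{1.1}$$

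*Consequently, for $0<\varepsilon<1$ and all $\pi,\pi'\in S_A$,*

$$\Big|\frac{P^t(\pi,\pi')}{\mu(\pi')}-1\Big|\le\varepsilon\quad\text{if}\quad t\ge Kn^2(\log n)^\kappa\log(n/\varepsilon).\tag{1.2}$$

The value of $\kappa$ given by the proof is large. The exact order $n^2\log n$ is not established here.

Section 2 reviews earlier work and the geometry of monotone matrices. Section 3 cuts the cycles formed by two random permutations into loops that can be flipped independently. Section 4 shows that these loops are short, and Section 5 flips a short loop by switches. The theorem is proved in Section 6.

## 2 Monotone Matrices

### 2.1 Earlier work

Hanlon (1996) found the spectrum of the walk for one-sided restrictions. Blumberg (2012) proved cutoff for a large one-sided class and polynomial mixing for intervals of bounded length. Matthews (2008) and Blumberg gave interval matrices with exponentially slow mixing, so some hypothesis beyond the interval property is needed.

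For monotone matrices, Dyer, Jerrum and Müller (2017) proved the bound $O(n^7\log n)$. This is the best published bound we know. Liu and Meng (2026) showed that computing $|S_A|$ in this class is #P-complete. A spectral gap estimate of the best possible order $n^{-2}$ would give only $O(n^3\log n)$ by the usual argument, because $\log|S_A|$ can have order $n\log n$. For this reason we work with entropy.

Several ideas below are borrowed. Induction by conditioning on a random coordinate was used for random transpositions by Lee and Yau (1998). Chen, Feng, Ju, Miao, Yin and Zhang (2025) combined such an induction with flips of one component of a pair of matchings, and Section 6 follows their plan. Encoding a path by a complementary matching is due to Jerrum and Sinclair (1989). The mountain climbing path of Section 5.2 is adapted from Dyer, Jerrum and Müller. Lemma 3.1 belongs to the theory of heaps of cycles of Cartier and Foata (1969) and Viennot (1986); see Cooper and Okur (2025) for closely related identities.

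### 2.2 Two examples

Let $A$ be block diagonal with $2\times2$ blocks of ones. Then $P$ is a walk on a cube of dimension $n/2$, and each coordinate changes with probability of order $n^{-2}$. Mixing takes order $n^2\log n$ steps.

Next let the ones of $A$ fill $\{1,2\}^2\cup\{2,\dots,n\}^2$, and let $f$ indicate $\pi(1)=2$. Then $\operatorname{Ent}(f^2)=(\log n)/n$ and $\mathcal E(f)=2/n$. Thus (1.1) needs at least one logarithm.

### 2.3 Blocks and classes

From now on $n$ is large and $A$ is monotone of dimension at most $n$. The letters $c,K$ denote positive absolute constants, which may change from line to line. We write $a\lesssim b$ for $a\le(\log n)^Kb$, and put $\delta=n^{-3}$.

Rows and columns are *vertices*, placed on a line by their indices. Write $u\sim y$ if $A_{uy}=1$. The *edges* of $\pi$ are the cells $(u,\pi(u))$, and $\mu_e$ is the chance that $e$ is an edge. Two edges *cross* if they form an inversion.

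**Lemma 2.1**

(a) *If $u\sim y$, and $u\le u'\le y'\le y$ or $y\le y'\le u'\le u$, then $u'\sim y'$.*

(b) *Crossing edges can be switched. An edge $(u,y)$ crosses at least $|u-y|$ others, and $\mu_{(u,y)}\le1/|u-y|$.*

(c) *The transpose of $A$ is monotone. So is the matrix left by deleting the row and column of an edge.*

**Proof** Part (a), the switching of crossing edges and the statement on transposes follow from the ordering of the endpoints. If $y>u$, at least $y-u$ columns before $y$ are matched to rows after $u$; the case $y<u$ is symmetric. A switch that removes $(u,y)$ can be undone in only one way, which gives the bound on $\mu_{(u,y)}$. After a deletion the endpoints are still ordered, and removing inversions shows that the identity is allowed. ∎

We often use the fact that a permutation has equally many edges passing each gap of the line in the two directions.

Divide the indices into *blocks* from left to right. Each block is the longest available interval $I$ for which $I\times I$ consists of ones. A block is a *hub* if neither neighboring block is more than twice its size. The *span* $s$ of an edge or cycle is the number of blocks from its leftmost to its rightmost vertex. It *passes over* the blocks strictly between the two extreme ones.

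**Lemma 2.2**

(a) *For a block $I$, there cannot be both a one with $u\le\min I$, $y>\max I$ and a one with $y\le\min I$, $u>\max I$. Hence at most $2|I|$ edges of a permutation pass the right end of $I$.*

(b) *Any $3\log_2n$ consecutive blocks include a hub.*

(c) *If $\mu_e>0$ then $\mu_e\ge n^{-Ks(e)}$.*

**Proof** (a) Otherwise Lemma 2.1(a) would allow $I$ to be extended. So in one of the two directions, every edge passing the right end has an endpoint in $I$.

(b) Start in the middle, and move to a neighbor of more than twice the size for as long as possible.

(c) Any index $v$ can be made a fixed point by at most two switches, without disturbing existing fixed points. If the two edges at $v$ cross, switch them. Otherwise, by symmetry, they are $(u,v)$ and $(v,z)$ with $u<v<z$. Some edge $(u',x)$ then has $x<v<u'$. Switch row $v$ with $u'$, and then with $u$.

Now let $e=(u,y)$ with $u<y$. Since $\mu_e>0$, we have $k+1\sim k$ for $u\le k<y$. Make $u$, $y$ and all block endpoints between them into fixed points. Then send $u$ to $y$, and each other one of these points to its predecessor. Every permutation is thus changed into one containing $e$ by altering $O(s(e))$ rows. ∎

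The *depth* $d(u)$ is the distance from $u$ to the nearest integer outside its block. Divide every block into $O(\log n)$ intervals, called *classes*, so that each class $C$ is a singleton or satisfies

$$|C|\le d(u)/100\quad\text{for all }u\in C.\tag{2.1}$$

Call a block *large* if its size is at least a constant $h_0$, fixed below, and *small* otherwise. In a large block $I$, arrange that three *central* classes have size $\lfloor|I|/500\rfloor$ and depths at least $|I|/4$.

The *core* of a class is the set of columns allowed to all its rows. It is an interval containing the block of the class. The endpoints of the cores are nondecreasing.

## 3 Splitting a Pair of Permutations

Let $X,Y\in S_A$. Their edges form alternating cycles, called *loops*. These correspond to the cycles of $Y^{-1}X$, and $|\Lambda|$ is the number of rows of the loop $\Lambda$. To *flip* $\Lambda$ is to exchange $X$ and $Y$ on it. This changes $X$ into $X^\Lambda$.

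A row $u$ is *tame* if $X(u)$ and $Y(u)$ lie in the core of its class. A *triple* $(X,Y,R)$ includes a set $R$ of tame rows, said to be *marked*. Its *weight* is

$$\mu(Y)\,(0.99)^{|R|}\,(0.01)^{\#\{\text{unmarked tame rows}\}}.$$

Thus every row tosses a coin, and tame rows with heads are marked. For fixed $X$ the weights sum to one. Altering boundedly many rows changes the weight by a bounded factor.

Write $u\approx y$ if $u$ is unmarked and $u\sim y$, or if $u$ is marked and $y$ is in its core. A triple is *split* if no loop has two marked rows in one class.

List the classes in any order $C_1,\dots,C_p$, and put $R_j=R\cap C_j$ and $Y_0=Y$. Let $\sigma_j$ send each row of $R_j$ to the next row of $R_j$ on its cycle of $Y_{j-1}^{-1}X$, and fix all other rows. Put $Y_j=Y_{j-1}\sigma_j$. This cuts every cycle at its visits to $R_j$. Write $\sigma=\sigma_1\cdots\sigma_p$. The procedure, called *splitting*, makes sense for arbitrary permutations and any set $R$.

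Conversely, take a partition $\mathcal P_p$ of the rows and permutations $\sigma_j$ of the sets $R_j$. Form $\mathcal P_{j-1}$ by merging parts of $\mathcal P_j$ along the cycles of $\sigma_j$. Call $\sigma$ *admissible* for $\mathcal P_p$ if, for each $j$, every part of $\mathcal P_j$ has at most one row of $R_j$.

**Lemma 3.1** *Fix $X$ and $R$.*

(a) *Splitting is a bijection from permutations $Y$ to pairs $(Y_p,\sigma)$ with $\sigma$ admissible for the loops of $(X,Y_p)$.*

(b) *An admissible $\sigma$ stays admissible when the partition is refined.*

(c) *For a split triple, join two loops if they have marked rows in a common class. For every order of the classes, the number of admissible $\sigma$ equals the number of acyclic orientations of this graph.*

**Proof** If each cycle has at most one row of $R_j$, multiplication by $\sigma_j^{-1}$ concatenates cycles, and the return map to $R_j$ becomes $\sigma_j$. This proves (a). Refining $\mathcal P_p$ refines every $\mathcal P_j$, which proves (b).

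For (c), color the loops with $x$ colors. The indicator that the rows of $R_j$ receive distinct colors is the sum of $\operatorname{sgn}\sigma_j$ over the color-preserving $\sigma_j$. Expand these indicators for $j=p,\dots,1$. At each stage, terms in which two rows of $R_j$ have already been merged vanish. So the chromatic polynomial is

$$\chi(x)=\sum_{\sigma\text{ admissible}}(-1)^{|\mathcal P_p|-|\mathcal P_0|}x^{|\mathcal P_0|}.$$

Stanley (1973) showed that $|\chi(-1)|$ is the number of acyclic orientations. ∎

A *configuration* is a split triple together with an admissible $\sigma$. It has the weight of its triple. Splitting only exchanges core columns among marked rows of a class, so it is a weight-preserving bijection from triples to configurations. Hence

$$\text{the configurations with a given }X\text{ have total weight }1.\tag{3.1}$$

A configuration has probability $\mu(X)$ times its weight.

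By Lemma 3.1(c), we may change the order of the classes, or replace $\sigma$ by an acyclic orientation, without changing the law of the split triple. We use both descriptions. An orientation linearly orders the loops having a marked row in a class $C$; call this the *chain* of $C$. In either description, flips preserve probability. Given the configuration up to flips, the loops are therefore flipped by independent fair bits.

Until the proof of Theorem 1.1, fix $f\ge0$ on $S_A$, with $F=f^2$ and $EF=1$. Write $\mathcal E=\mathcal E(f)$ and $E_FG=E[F(X)G]$.

## 4 Loops Are Short

We bound the number of long loops under the tilted expectation $E_F$. The error in each estimate is a multiple of $\mathcal E$.

### 4.1 Rich hubs

A *knot* of a class $C$ is a column $z\in C$ whose partners in $X$ and $Y$ are both marked rows of $C$. In a split triple, a knot lies on a loop with a single row.

A large hub $I$ is *rich* if each central class has at least $\max(2,c_0|I|)$ knots. A small hub is *rich* if no edge of $X$ or $Y$ passes its right end. Splitting does not affect these notions.

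Group the blocks into consecutive *windows* of $W=\lceil K_0\log^2n\rceil$ blocks, ignoring any remainder. A window is *poor* if it has no rich hub. Let $\Pi$ count the pairs consisting of a poor window and a loop, or an edge of $X$, that passes over it.

**Lemma 4.1** *For suitable constants $h_0,c_0,K_0$, we have $E_F\Pi\le K\mathcal E+\delta$.*

**Proof** Work with $X$, $Y$ and the coins, before splitting. Let $I$ be a hub of size $h$. If $I$ is small, let $t_I$ indicate that it is rich. If $I$ is large, call a knot *firm* when its rows have all their partners in $I$. Then let $t_I$ be the largest integer $t$ such that each central class has at least $2t$ firm knots. We construct a reversible kernel that tends to increase $t_I$.

An edge is *near* if the interval between its endpoints meets $I$ or a neighboring block. By Lemma 2.2(a), a permutation has at most $12h$ near edges. Place pointers on a uniform row and a uniform column of $I$. Consider the following steps.

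1. Do nothing, redraw a pointer, or redraw the coin of the pointed row.
2. In $X$ or in $Y$, switch the edge at a given pointer with another edge. The edge not at this pointer must be near both before and after. Each such switch has probability $1/(12h)$.
3. In $X$ or in $Y$, suppose the pointed row $w$ and the pointed column $z$ both have partners in $I$. Switch to create $(w,z)$, and move the row pointer to the former partner of $z$.

Each step is reversible; the third is an involution. Let $Q_I$ draw the pointers and make a large fixed number of steps, each of a randomly chosen kind. Then $Q_I$ is reversible. Its Dirichlet form at $f(X)$ is at most $Kh^{-2}\mathcal E_I$, where $\mathcal E_I$ is the part of $\mathcal E$ from switches involving a vertex of $I$. A move of $Q_I$ lowers $t_I$ by at most a constant. We claim that

$$\Pr(t_I\text{ rises})\ge c-Kt_I/h,\qquad \Pr(t_I\text{ falls})\le Kt_I/h.\tag{4.1}$$

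*Case 1: $I$ is small.* Only $t_I=0$ needs attention. Take two edges of one permutation that pass the right end of $I$ in opposite directions. They cross, and one has an endpoint in $I$. Put a pointer there and switch them. The new edge on the right is near, by Lemma 2.2(a) for the next block. Boundedly many such steps make $I$ rich.

*Case 2: $I$ is large.* Select $2t_I$ firm knots in each central class, and call the edges at their rows protected. For $t_I$ to fall, a pointer must be drawn on a protected edge, or step 2 must choose one. This gives the second inequality. For the first we may assume that $t_I/h$ is small.

Let $w$ be a pointed row in a central class, with partner $x>\max I$. We show that with probability at least $c$, two steps give it a partner in $I$ while avoiding the protected edges. There are at least $h/5$ columns of $I$ after $w$. If at least $h/10$ of them are matched to rows after $w$, switch with one of these edges.

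Otherwise at least $h/10$ of them are matched to rows before $w$. Then at least $h/10$ edges $(u,v)$ have $v<w<u$. Switch row $w$ with such a row $u$, and then with one of those earlier rows. Both switches are of crossing edges. The required edges are near, by Lemma 2.2(a) for the neighbors of $I$. If $h_0$ is large, at least $h/20$ unprotected choices remain at each step. Partners on the left, and pointed columns, are treated symmetrically.

To make a new firm knot, draw an unprotected column $z$ in a central class and bring both its partners into $I$. Do the same for an unprotected row $w$ of that class, turn its coin to heads, and use step 3 in $X$. Repeat with a second row and step 3 in $Y$. Protect the new knot. Doing this twice in each central class raises $t_I$, which proves (4.1).

In a given window choose at least $cK_0\log n$ hubs, no two of them neighbors. Let $S=\sum|I|$, $t=\sum t_I$ and $\mathcal L=\sum|I|(Q_I-1)$, with sums over the chosen hubs. A move at one of them cannot lower the count at another. By (4.1),

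$$-e^{t}\mathcal Le^{-t}\ge cS-Kt.$$

With these constants put $t_1=cS/(2K)$ and $V=1+e^{t_1-t}$. Then

$$-\mathcal LV/V\ \ge\ \tfrac14cS\,\mathbf 1\{t\le t_1\}-Kne^{-t_1}.$$

For any reversible generator and positive $V$, we have $E[f^2(-\mathcal LV)/V]\le E[f(-\mathcal Lf)]$. This follows by summing $(a^2/v-b^2/v')(v-v')\le(a-b)^2$ over transitions.

If $c_0$ is small, a poor window has $t\le t_1$. At most $6S$ loops and edges of $X$ pass over the window, by Lemma 2.2(a). Sum over the windows, use $\sum_I\mathcal E_I\le4\mathcal E$, and take $K_0$ large. ∎

### 4.2 The span of a loop

**Lemma 4.2** *There is $s_0=O(\log^3n)$ such that*

$$E_F\sum s\,\mathbf 1\{s\ge s_0\}\lesssim\mathcal E+\delta,$$

*where the sum is over the spans of all loops and all edges of $X$.*

**Proof** Let $r$ denote the number of rich hubs that a loop or edge passes over. These hubs must be large. Put $\alpha_k=E_F\#\{\Lambda:r(\Lambda)\ge k\}$. We show that

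$$\alpha_{k+1}\le K(\alpha_k-\alpha_{k+1})+\eta_k,\qquad \eta_k\ge0,\quad\sum_k\eta_k\le K\mathcal E.\tag{4.2}$$

Use acyclic orientations. Suppose $r(\Lambda)\ge k+1$, and let $I$ be the $(k+1)$st rich hub it passes over. We cut $\Lambda$ at $I$.

*Choosing a class.* Follow $\Lambda$ in either direction from a leftmost vertex $o$. For a central class $C$ of $I$, let $v'$ be the first vertex beyond $\max C$, and let $v$ be its predecessor. Reject $C$ if $v\in C$ and $v'\notin I$. In that event $v'$ is the first vertex beyond $I$, so each direction rejects at most one class. Take a class $C$ rejected by neither.

Let $(u,y)$ be either of its two exit edges $vv'$. This edge lies in $I\times I$ or jumps over $C$. By Lemma 2.1(a), $w\approx y$ and $u\approx z$ for all $w,z\in C$.

*Cutting.* Choose an ordered pair of distinct knots of $C$ uniformly. There are at least $c|I|^2$ choices. A knot is an edge $(w,z)$ common to $X$ and $Y$. Switch each exit edge with one knot, in the permutation containing the exit edge. This replaces $(u,y)$ by the path $u,z,w,y$.

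The enlarged loop has two or three marked rows in $C$. Split it at these rows, and let $\Lambda'$ be the piece containing $o$. It ends in $I$. Richness is unchanged strictly between the block of $o$ and $I$, so $r(\Lambda')=k$. To orient the new graph, take a linear extension of the old orientation, delete the two knots, and put the pieces consecutively in the place of $\Lambda$.

*Counting.* The new configuration and $\Lambda'$ have at most $K|I|^2$ preimages. Indeed, $\Lambda'$ determines $I$, and the other pieces are next to it in the chain of $C$. So there are boundedly many ways to rejoin the pieces and extract the knots. The old orientation is then known, except for the positions of the two knots in that chain. Weights change by a bounded factor.

The permutation $X$ undergoes at most two switches, $X\to X'\to X''$, and

$$F(X)\le3F(X'')+3(f(X)-f(X'))^2+3(f(X')-f(X''))^2.$$

Average over the knots and sum. The first term gives $K(\alpha_k-\alpha_{k+1})$. The old configuration and the first switch determine $\Lambda$ and $k$ up to boundedly many choices. The new configuration and the second switch do the same for $\Lambda'$. By (3.1), the other two terms total at most $K\mathcal E$ over all $k$. This proves (4.2).

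The same inequality holds with edges of $X$ in place of loops. Work before splitting, and switch the edge with the $X$-edge of a uniform knot in a central class of $I$. The new edge containing the old left endpoint has $r=k$. There are at least $c|I|$ choices and at most $|I|$ preimages.

In both cases $\alpha_{k+1}\le\theta\alpha_k+\eta_k$ for a constant $\theta<1$, and $\alpha_0\le n$. For a suitable $k_1=O(\log n)$ this gives

$$E_F\sum r\,\mathbf 1\{r\ge k_1\}\le k_1\sum_{k\ge k_1}\alpha_k\lesssim\mathcal E+\delta.$$

Put $s_0=8Wk_1$. A loop or edge of span $s\ge s_0$ passes over at least $s/(2W)$ windows. Either half of them are poor, or $r\ge s/(4W)\ge k_1$. Lemma 4.1 completes the proof. ∎

### 4.3 The size of a loop

Call a loop *good* if its span is less than $s_0$ and it has at most $\ell$ rows. Otherwise call it *bad*. Let $B$ be the number of rows on bad loops.

**Proposition 4.1** *For a suitable $\ell=O(\log^5n)$, we have $E_FB\lesssim\mathcal E+\delta$.*

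**Proof** Let $k_0$ be a large multiple of $\log n$. A *run* consists of $k_0$ distinct consecutive rows of a loop, all unmarked and of depth at least $2k_0$. A loop of span $s$ has at most $Ks\log n$ rows that are marked or of smaller depth. Its size is therefore at most $Ks\log^2n$ plus its number of runs. Take $\ell=2Ks_0\log^2n$. By Lemma 4.2, it suffices to bound the number of runs.

A run is already present before splitting. At least a third of its rows have an $X$-edge outside the core, or a third have such a $Y$-edge, or a third have tails.

Consider the first alternative. Starting at a column $y_0$, put $u_i=X^{-1}(y_{i-1})$ and $y_i=Y(u_i)$. Let $J_i$ indicate that $u_i$ is a new row, of depth at least $2k_0$, with $y_{i-1}$ outside its core.

If $J_i=1$, switch $(u_i,y_{i-1})$ with a uniform crossing edge of $X$ that avoids $u_1,\dots,u_{i-1}$. By Lemma 2.1(b) and (2.1), there are at least $d(u_i)/2\ge50|C|$ choices, where $C$ is the class of $u_i$. The switch is undone by naming $u_i$. Since the neighbors of $y_{i-1}$ form an interval, only two classes $C$ are possible. So for any function $G\in[0,1]$ of the path up to $y_{i-1}$,

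$$E_F[GJ_i]\le0.08\,E_FG+\eta(y_0,i),\qquad\sum_{y_0}\eta(y_0,i)\le K\mathcal E.$$

Here we used $F(X)\le2F(X')+2(f(X)-f(X'))^2$, and the fact that $y_0\mapsto y_{i-1}$ is a bijection.

Let $V_i$ be the conditional chance that $J_1+\dots+J_i$ plus an independent Binomial$(k_0-i,0.08)$ variable reaches $k_0/3$. Then $V_i-V_{i-1}=G(J_i-0.08)$ for some such $G$. Hence

$$\sum_{y_0}E_FV_{k_0}\le ne^{-ck_0}+Kk_0\mathcal E.$$

The second alternative is handled by exchanging $X$ and $Y$, and has no error term. The third is a binomial tail. ∎

We need one further estimate, for loops before splitting.

**Lemma 4.3** *Fix $Z\in S_A$ and a block $I$, and let $Y$ be uniform. The expected number of rows of $I$ on loops of $(Z,Y)$ with at most $\ell$ rows is at most $K\ell\log n$.*

**Proof** Given the other edges of $Y$, those in $I\times I$ form a uniform bijection. The loops containing them are counted by the cycles of a uniform permutation, so their mean number is at most $1+\log n$.

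Now suppose $u\in I$ is on a loop with at most $\ell$ rows, $Y(u)\notin I$, and $d(u)>2\ell$. Its $Y$-edge can be switched with at least $d(u)/2$ edges off the loop. Afterwards the old $Y(u)$ is among the first $\ell$ columns met from $u$, starting along $Z$. So this event has probability at most $2\ell/d(u)$. Sum over $u$, and add the at most $4\ell$ rows of smaller depth. ∎

## 5 Flipping a Loop by Switches

Let $L\ge\ell\log^2n$ be an integer, to be chosen in Section 6. The factors hidden by $\lesssim$ do not depend on $L$.

### 5.1 Pinches

Most steps of our paths have a direct encoding. We treat the exceptional steps first.

A *pinch* of a good loop $\Lambda$ is an ordered pair of distinct edges $(w,y')$, $(w',y)$ of $\Lambda$, both in the same permutation, such that

$$w\approx y,\qquad w'\sim y',\qquad\text{and } w'\approx y'\text{ if $w$ is marked}.$$

Flip $\Lambda$ if necessary so that both edges are in $Y$, and switch them. The loop falls into $\Lambda_1$, containing $(w',y')$, and $\Lambda_2$, containing $e=(w,y)$. Now flip $\Lambda_1$, and call the resulting pair $(Z,\hat Y)$.

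If $w$ is marked, $(Z,\hat Y,R)$ is a split triple. It inherits an acyclic orientation in which $\Lambda_1$ and $\Lambda_2$ are *incomparable*: no directed path joins them.

There are three types of pinch.

*Type 1: $w$ is unmarked.* Let $D(e)$ be the set of cells $(u,z)$ with $u\approx y$, $w\sim z$, and $u$ within $s_0$ blocks of $w$. Let $N_\pi$ count the edges of $\pi$ in $D(e)$. The pinch is *safe* if

$$N_Z\le L/\mu_e+4N_{\hat Y}.$$

*Type 2: $w$ is marked and $\Lambda_1$ has a marked row.* Let $C'$ be the class of its smallest marked row. Let $\mathcal K$ be the set of loops of $(Z,\hat Y)$ that

- have at most $\ell$ rows, including a marked row in $C'$;
- are incomparable with $\Lambda_2$;
- contain an edge $(u,z)$ with $u\approx y$ and $w\approx z$.

Note that $\Lambda_1\in\mathcal K$. Let $\mathcal K'$ consist of the members of $\mathcal K$ having such an edge in $\hat Y$. The pinch is *safe* if $|\mathcal K|\le L+4|\mathcal K'|$.

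*Type 3: $w$ is marked and $\Lambda_1$ has no marked row.* Such a pinch is always *safe*.

A good loop is *safe* if all its pinches are. Flipping a loop does not change whether it is safe.

**Lemma 5.1** *For fixed $Z$ and $e$, the pairs (configuration, safe pinch) producing $Z$ and $e$ have total weight $\lesssim L$.*

**Proof** The result of a pinch, together with $w'$, determines the original configuration up to flipping $\Lambda$.

*Type 1.* Safety does not involve the orientation, so use an admissible $\sigma$ instead. By Lemma 3.1(b), it is admissible for $(Z,\hat Y)$. Put $Y'=\hat Y\sigma^{-1}$, and unmark $w'$ if it is no longer tame. This gives a triple $(Z,Y',R')$ in which $e$ is an edge of $Y'$. The set $D(e)$ is unchanged, and $N_{Y'}=N_{\hat Y}$.

Since $(w',y')\in D(e)$, the triple has at most $4N_Z$ preimages. By safety, it remains to sum $L/\mu_e+4N_{Y'}$ over these triples. Their total weight is at most $\mu_e$, which handles the first term. For the second, switch $e$ with an edge of $Y'$ in $D(e)$. The result is again a triple, and it determines both the original triple and the chosen edge. So the weighted sum of $N_{Y'}$ is bounded.

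*Type 2.* There are $\lesssim1$ choices of $C'$; fix one. The new configuration has at most $2\ell|\mathcal K|$ preimages. For each loop in $\mathcal K'$, switch its edge $(u,z)$ with $e$ in $\hat Y$. This merges two incomparable loops. The result is therefore split and inherits an acyclic orientation. Given $e$, the merger can be undone uniquely. By (3.1), the weighted sum of $|\mathcal K'|$ is bounded, and safety gives the claim.

*Type 3.* Use $\sigma$ and put $Y'=\hat Y\sigma^{-1}$. Then $\Lambda_1$ is still a loop of $(Z,Y')$. Lemma 4.3, applied to the blocks within $s_0$ of $w$, bounds the mean number of choices for $w'$. ∎

**Lemma 5.2** *The number $U$ of good loops that are not safe satisfies*

$$E_FU\lesssim\mathcal E+\delta+L^{-1}\operatorname{Ent}F.$$

**Proof** Let $g_i$ be functions of independent bits, with each bit affecting at most $k$ of them. Finner's (1992) inequality states that $Ee^{\sum g_i/k}\le\prod(Ee^{g_i})^{1/k}$. Together with the variational formula for entropy, it gives, for $G\ge0$,

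$$E\Big[G\sum g_i\Big]\le k\operatorname{Ent}G+EG\sum\log Ee^{g_i}.\tag{5.1}$$

We apply this to the flip bits, conditional on the oriented configuration up to flips. The conditional entropy of $F(X)$ has mean at most $\operatorname{Ent}F$. Put $\lambda=L/(256\ell)$.

*Type 1.* Fix a block $I$ and a power of two $d$. Consider pinches with $w\in I$ and $d\le1/\mu_e<2d$. Only $d\le n$ can give an unsafe pinch.

At most $6d$ loops have such a pinch. To see this, choose one cell $e$ from each loop. These cells have distinct rows and distinct columns. If $y\notin I$, then $w$ has depth less than $2d$ by Lemma 2.1(b), which allows at most $4d$ cells. The cells in $I\times I$ satisfy $\sum\mu_e\le1$, because the edges in $I\times I$ form a uniform bijection given the rest. This allows at most $2d$ more.

For an unsafe pinch, $N_X\ge Ld/2+4N_Y$, since $(Z,\hat Y)$ differs from $(X,Y)$ in at most $\ell$ rows. So $N=N_X+N_Y$ is at least $Ld/2$, and $N_X-N_Y\ge N/2$.

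Suppose more than $N/4$ of these $N$ edges are on bad loops. Then at least $d$ rows of bad loops lie within $s_0$ blocks of $I$. Such pairs $(I,d)$ contribute $\lesssim B$ to $U$.

Otherwise the following event $\mathcal A_{I,d}$ occurs: for some $e$ with row in $I$, we have $N\ge Ld/2$ and the good loops contribute at least $N/4$ to $N_X-N_Y$. Flips preserve $N$. The contributions of the good loops are independent and symmetric, and their squares sum to at most $2\ell N$. By Hoeffding's inequality, $\mathcal A_{I,d}$ has conditional probability at most $n^2e^{-2\lambda d}$. Each bit affects $\lesssim1$ of these events. Take $g=\lambda d\,\mathbf 1_{\mathcal A_{I,d}}$.

*Type 2.* For a given pinch, flips do not change the set $\mathcal K$. Its members other than $\Lambda_1$ belong to $\mathcal K'$ independently, each with probability at least $1/2$. So the pinch is unsafe with conditional probability at most $e^{-L/8}$. Take $g$ to be $\lambda$ times the indicator of this event.

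We check that a loop $\Lambda'$ belongs to $\lesssim1$ of these sets $\mathcal K$. There are $\lesssim1$ choices for $C'$ and for the class $C$ of $w$. Suppose another loop with a marked row in $C$ lay between $\Lambda'$ and $\Lambda$ in the chain of $C'$. It would give a directed path between $\Lambda'$ and $\Lambda_2$. So there are at most two choices for $\Lambda$, each with at most $2\ell^2$ pinches.

In both cases $\log Ee^g\le n^2e^{-\lambda}$, which is smaller than any fixed power of $1/n$. Now use (5.1) and Proposition 4.1. ∎

### 5.2 The path

**Proposition 5.1** *With the sum taken over safe good loops,*

$$E\sum_\Lambda(f(X)-f(X^\Lambda))^2\lesssim L\mathcal E.$$

**Proof** Let $\Lambda$ have $q\ge2$ rows $w_i$, indexed modulo $q$, with $X(w_i)=y_i$ and $Y(w_i)=y_{i-1}$. Let $y_0$ be its smallest column and $y_p$ its largest, where $0<p<q$. Let $T_i$ be the real interval between $y_{i-1}$ and $y_i$. Then $w_i\approx y$ for every column $y\in T_i$.

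For $i\le j<i+q$ define two permutations, which need not be in $S_A$.

- $X(i,j)$ agrees with $X$, except that $w_i\mapsto y_j$ and $w_k\mapsto y_{k-1}$ for $i<k\le j$. Call $w_i$ its *chord row*.
- $Y(i,j)$ agrees with $Y$, except that $w_j\mapsto y_{i-1}$ and $w_k\mapsto y_k$ for $i\le k<j$.

Thus $X(i,i)=X$ and $X(i,i+q-1)=X^\Lambda$. Following the edges shows that, for $i<j<i+q$, the rows of $\Lambda$ form a single loop in each of the pairs

$$\big(X(i,j),\,Y(i,j)\big),\qquad\big(X(i,j-1),\,Y(i+1,j)\big).\tag{5.2}$$

*Construction.* A *position* is a pair $(i,j)$ with $p+1-q\le i\le0<j\le p$ for which $T_i\cap T_j$ has positive length. Each endpoint of this intersection, other than $y_0$ and $y_p$, leads to one neighboring position by changing $i$ or $j$ by one. So there is a simple path of positions from $(0,1)$ to $(p+1-q,p)$.

For $k\in\{j-1,j\}$, call $X(i,k)$ *available* at $(i,j)$ if $w_i\sim y_k$, and also $w_i\approx y_k$ when $w_j$ is marked. At least one of the two is available, because no row interval lies in the interior of another, and no core lies in the interior of another. Also $X$ is available at the first position and $X^\Lambda$ at the last. We join available states as follows.

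(i) Two states available at $(i,j)$ differ by a switch of rows $w_i,w_j$.

(ii) Neighboring positions $(i,j)$ and $(i,j+1)$ share the available state $X(i,j)$.

(iii) For neighboring positions $(i,j)$ and $(i-1,j)$, we have $y_{i-1}\in T_j$. Take available states $X(i,k)$ and $X(i-1,k')$. If $k=k'$, switch rows $w_i,w_{i-1}$. Otherwise switch $w_j,w_{i-1}$ and then $w_j,w_i$. The intermediate state has the edge $(w_j,y_{i-1})$ and is in $S_A$.

This gives a path of $O(\ell^2)$ switches from $X$ to $X^\Lambda$, depending only on the triple and the loop. We charge each step to one of its endpoints $Z$ and the switch $\tau$ made there. By Cauchy–Schwarz, it suffices to show that the total weight charged to any $(Z,\tau)$ is $\lesssim L$.

*Case 1: a step in (iii) with $k=j-1$ and $k'=j$.* Charge the first switch to $Z=X(i,j-1)$. This state is produced by the pinch $(w_j,y_{j-1})$, $(w_i,y_{i-1})$. Charge the second to $Z=X(i-1,j)$, which is produced by the pinch $(w_j,y_j)$, $(w_{i-1},y_{i-1})$. In both cases $\tau$ creates the edge $e=(w_j,y_{i-1})$, so $(Z,\tau)$ leaves two choices for $e$. Lemma 5.1 applies.

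*Case 2: all other steps.* We drop the safety condition and use admissible $\sigma$, with one class placed last in the order.

Each remaining step in (iii) has $X(i,j)$ or $X(i-1,j-1)$ as an endpoint. Let $Z$ be this endpoint and put $\hat Y=Y(i,j)$. Place last the class of the chord row of $Z$.

For a step in (i), place last the class of $w_j$. The interval of row $\sigma(w_j)$ contains $T_j$, so it meets $T_i$. By monotonicity it contains $y_{i-1}$ or $y_i$. Let $(Z,\hat Y)$ be the first or the second pair in (5.2) accordingly.

In every case $(Z,\hat Y)$ has the same partition into loops as $(X,Y)$, and $Y'=\hat Y\sigma^{-1}$ belongs to $S_A$. Unmark the rows that are not tame for $(Z,Y')$. In (iii), only the chord row of $Z$ can lose its mark. In (i), only $w_i$ and $\sigma(w_j)$ can. We obtain a triple $(Z,Y',R')$ of comparable weight.

Given $\tau$, this triple has $\lesssim1$ preimages. The last class lies within $s_0$ blocks of $\tau$, so it has $\lesssim1$ choices. In (i), the row $w_i$ is one of the two rows of $\tau$. We can therefore restore all marks outside the last class, and split at all the other classes.

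The rows of $\Lambda$ are now consecutive on a cycle. If $\Lambda$ has a marked row $v$ in the last class, they start at $v$ and are followed by $\sigma(v)$. So any missing mark is within $\ell$ steps of a row of $\tau$. Restoring it and finishing the splitting recovers $\hat Y$ and $\sigma$.

Finally, the edges of $\Lambda$ are obtained from those of the loop through $\tau$ by exchanging the ends of at most two edges. This leaves $O(\ell^2)$ choices for $(X,Y)$. The triples with first coordinate $Z$ have total weight one, so the charge in Case 2 is $\lesssim1$. ∎

## 6 The Logarithmic Sobolev Inequality

Let $\nu_e=E_F\mathbf 1\{e\text{ is an edge of }X\}$, and put $Q=\sum_e\nu_e\log(\nu_e/\mu_e)$.

**Proposition 6.1** *There is $M\le(\log n)^K$ such that, for every monotone matrix of dimension at most $n$ and every $f\ge0$ with $Ef^2=1$,*

$$Q\le\operatorname{Ent}F+M\mathcal E+n^{-2}.$$

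**Proof** We first bound $H=\sum_e(\sqrt{\nu_e}-\sqrt{\mu_e})^2$. Use configurations $(X,Y,R,\sigma)$. The permutation $Y\sigma^{-1}$ is uniform and independent of $X$.

Fix a column $y$, and flip its loop. Its partner in the first permutation is now $w=Y^{-1}(y)$. Then interchange the names of rows $w$ and $\sigma(w)$ throughout the configuration. These rows are equal, or are marked rows of one class, so the interchange is a weight-preserving involution.

Let $X_y$ be the resulting first permutation. It is uniform, and it gives $y$ the same partner as $Y\sigma^{-1}$ does. If $\mathcal A_u$ is the event that this partner is $u$, then

$$\nu_{(u,y)}=E[F(X_y)\mathbf 1_{\mathcal A_u}],\qquad\mu_{(u,y)}=E[F(X)\mathbf 1_{\mathcal A_u}].$$

The interchange makes at most one switch, and that switch involves column $y$. The triangle inequality in $L^2$ gives

$$H\le\sum_yE(f(X_y)-f(X))^2\le2E\sum_\Lambda|\Lambda|(f(X)-f(X^\Lambda))^2+4\mathcal E.$$

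For bad or unsafe loops, bound the square by $F(X)+F(X^\Lambda)$ and use invariance under the flip. Proposition 4.1, Lemma 5.2 and Proposition 5.1 yield

$$H\lesssim L\mathcal E+\delta+L^{-1}\operatorname{Ent}F.$$

Next, $x\log x-x+1\le K(1+\log^+x)(\sqrt x-1)^2$ for $x\ge0$. Apply this with $x=\nu_e/\mu_e$. Lemma 2.2(c) gives

$$Q\le Ks_0(\log n)H+K\log n\sum_{e:\,s(e)\ge s_0}s(e)\nu_e.$$

By Lemma 4.2, $Q\le(\log n)^K(L\mathcal E+\delta+L^{-1}\operatorname{Ent}F)$, with $K$ independent of $L$. Take $L$ to be a sufficiently large power of $\log n$, rounded up. ∎

**Proof of Theorem 1.1** We may assume $n$ is large, since the remaining cases form a finite set of connected chains. We show by induction on the dimension $m\le n$ that, for all $f\ge0$ and $F=f^2$,

$$\operatorname{Ent}F\le M\mathcal E(f)+(m-1)n^{-2}EF.\tag{6.1}$$

The case $m=1$ is trivial. For $m\ge2$, normalize $EF=1$. The chain rule for entropy, summed over the columns, gives

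$$m\operatorname{Ent}F=Q+\sum_yE\operatorname{Ent}\big(F\mid X^{-1}(y)\big).$$

By Lemma 2.1(c), each conditional law comes from a monotone matrix of dimension $m-1$. Each switch avoids $m-2$ columns. Proposition 6.1 and the induction hypothesis therefore bound the right side by

$$\operatorname{Ent}F+(m-1)M\mathcal E(f)+(1+m(m-2))n^{-2}.$$

This proves (6.1).

If $g\ge0$ vanishes on at least half of $S_A$, then $\operatorname{Ent}(g^2)\ge(\log2)Eg^2$. So (6.1) gives $Eg^2\le2M\mathcal E(g)$. Applying this to the positive and negative parts of a real function $f$ minus its median gives $\operatorname{Var}f\le2M\mathcal E(f)$. Rothaus's (1985) inequality states that

$$\operatorname{Ent}(f^2)\le\operatorname{Ent}\big((f-Ef)^2\big)+2\operatorname{Var}f.$$

With (6.1) for $|f-Ef|$, it yields $\operatorname{Ent}(f^2)\le7M\mathcal E(f)$. This proves (1.1).

Finally, consider a lazy reversible chain for which $\operatorname{Ent}(f^2)$ is at most $\rho$ times the Dirichlet form. Diaconis and Saloff-Coste (1996, Section 3) show that its relative error is at most $\varepsilon$ after $O(\rho[1+\log^+\log(1/\mu_{\min})+\log(1/\varepsilon)])$ steps. The Dirichlet form of $P$ is $\mathcal E/(2n(n-1))$, and $\mu_{\min}\ge1/n!$. This gives (1.2). ∎

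**Remark 6.1** By Section 2.2, the worst mixing time over monotone matrices of dimension $n$ is $n^{2+o(1)}$. The second example there shows that the route through (1.1) cannot give a bound better than order $n^2\log^2n$. Reaching the conjectured $n^2\log n$ will need a different inequality.
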